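# THE PRICE OF AN ESTIMATED NOISE FLOOR: SHARP LIMITS FOR DETECTING PROTOTYPE HETEROGENEITY UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server that adapts to class-level heterogeneity must decide whether client prototypes differ by more than their sampling noise. FedNASC estimates this noise from one split of each client's sample. We determine, up to constants, the cost of estimating the noise instead of knowing it. Our model has a fixed encoder, Gaussian client means, and Gaussian noise with a different unknown covariance, of effective rank at least $r$, at each of $K$ clients. Each client supplies its prototype and $f$ orthogonal within-sample contrasts; a split-half difference is the case $f=1$. The *price* is the worst-case factor by which the detectable dispersion exceeds the minimax radius of a known-noise oracle. For one split, the price is $\Theta(K)$ if $r=1$, $\Theta(\log K)$ if $r=2$, and $\Theta(1)$ if $r\ge3$. For unrestricted covariances, it is $\Theta(K^{1/4})$ with two contrasts, $\Theta((\log K)^{2/3})$ with three, and $\Theta(1)$ with four or more. Constants depend on $f$ and $r$ but not on the dimension. The upper bounds need only a prototype and one scalar per client, although we do not show that the test is computationally efficient.

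## 1 INTRODUCTION

Class prototypes give federated clients a compact way to describe their data (Tan et al., 2022). When local samples are small, prototypes disagree even if all clients share one class mean. FedNASC (Anonymous, 2026) addresses this by attaching a split-half noise estimate to each prototype and subtracting a pooled noise floor from the observed dispersion. Its calibration theorem shows that the difference is approximately correct in expectation.

An expectation does not tell us how weak a departure from consensus can be detected. That depends on which clients are precise. A server that knew the noise levels could rely on a few precise clients and ignore many noisy ones. With estimated levels, some noisy clients look precise by accident, and their number can grow with the federation.

We ask how much of the known-noise performance any server can recover. Our contributions, all in the Gaussian fixed-encoder model of Section 3, are as follows.

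- We determine the order of the unavoidable loss for every fixed number of contrasts and every fixed integer lower bound on the effective rank. Exactly four cases have unbounded loss, and their orders are $K$, $K^{1/4}$, $\log K$ and $(\log K)^{2/3}$.
- We construct a test that attains these orders with no extra logarithmic factor. It needs no knowledge of the consensus, the noise levels or the covariance shapes, and its upload has the same size as FedNASC's.
- We show that, for $K\ge3$, every test based on FedNASC's pooled dispersion and noise floor has infinite worst-case loss. A different server rule makes the loss constant when the effective rank is at least three. Without a rank condition, the client statistic must change as well.

## 2 RELATED WORK

**Noise-corrected dispersion.** Subtracting within-group noise from between-group variation is classical in meta-analysis (Cochran, 1954; DerSimonian & Laird, 1986). Estimated weights are known to distort the null distribution of homogeneity statistics (Kulinskaya et al., 2009). Kania et al. (2025) study tests for binomial random effects, where the mean determines the noise, and Maier et al. (2026) analyze split-half estimators of noise ceilings. Our question concerns all tests, with a separate unknown covariance at every client. We know of no earlier determination of its order.

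**Estimation with unknown variances.** For estimating a common Gaussian mean, the weighted estimating equation of Neyman & Scott (1948) makes use of groups with at least three observations. Chierichetti et al. (2014) and Liang & Yuan (2020) prove lower bounds for one observation per group. The closest work is that of Compton & Valiant (2024), who obtain near-optimal rates in the scalar subset-of-signals model. For isotropic noise in two dimensions, they recover the known-variance rate up to logarithms, with the best observation omitted. We borrow two ideas from this literature: hiding precise observations among accidentally precise ones, and checking a candidate center at many scales. Our statistic $G$ is a smooth vector analogue of the balance statistics of Compton and Valiant. These works assume a common mean, whereas we test whether there is one.

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

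Fix one class and an encoder independent of the data. Client $k\in\{1,\dots,K\}$ holds $n_k$ features in $\mathbb R^d$,
$$X_{ki}=\mu_k+\varepsilon_{ki},\qquad \mu_k\sim\mathcal N(\mu,\Gamma),\qquad \varepsilon_{ki}\sim\mathcal N(0,n_kS_k),$$
with all $\mu_k$ and $\varepsilon_{ki}$ independent. The parameters $\mu,\Gamma,S_1,\dots,S_K$ are unknown. The dispersion and the noise levels are
$$D=\operatorname{tr}\Gamma=\tfrac12\mathbb E\|\mu_1-\mu_2\|^2,\qquad \nu_k=\operatorname{tr}S_k>0.$$
Since $1-\langle u,v\rangle=\frac12\|u-v\|^2$ for unit vectors, this is a tangent-space analogue of FedNASC's fixed-map setting. Our $\nu_k$ corresponds to its $2\nu_{k,c}$.

We assume that each *effective rank* $\operatorname{tr}S_k/\|S_k\|_{\rm op}$ is at least a given integer $r\le d$. The case $r=1$ imposes no restriction.

For the analysis only, order the clients so that $\nu_1\le\dots\le\nu_K$. Define the *oracle radius* $\rho$ by
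$$\frac1\rho=\Big(\sum_{k\ge2}\nu_k^{-2}\Big)^{1/2}+\frac1{\nu_1+1/h},\qquad h=\sum_{k\ge2}\nu_k^{-1}.\tag{1}$$
Proposition 1 justifies the name. A possibly randomized test has *resolution* $\Lambda$ if, for all admissible parameters, it rejects with probability at most $1/10$ when $D=0$ and at least $9/10$ when $D\ge\Lambda\rho$.

### 3.2 CLIENT-SIDE STATISTICS

Let $Y_k$ be the sample mean, and suppose $n_k\ge f+1$. Choose $f$ orthogonal coefficient vectors $c^{(j)}\in\mathbb R^{n_k}$, each with sum zero and squared norm $1/n_k$. The contrasts $\xi_{kj}=\sum_i c_i^{(j)}X_{ki}$ and the prototype are then independent, with
$$Y_k\sim\mathcal N(\mu,S_k+\Gamma),\qquad \xi_{k1},\dots,\xi_{kf}\sim\mathcal N(0,S_k).\tag{2}$$

For halves of sizes $m_a$ and $m_b$, the difference of the half means multiplied by $\sqrt{m_am_b}/n_k$ is one such contrast. Its squared norm is the Euclidean form of FedNASC's instability statistic. When $n_k=f+1$, the vectors in (2) determine the entire sample.

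The *price* $\Pi_{f,r}(K,d)$ is the infimum of the resolutions of tests that observe (2) for all clients. Our lower bounds allow access to all these vectors. Our test uses only $Y_k$ and the scalar $B_k=\sum_j\|\xi_{kj}\|^2$.

### 3.3 SERVER-SIDE TEST

Set $n=f+1$, $a=nr$ and $p=\min\{a/2,2\}$. Let $q=1$ if $f=r=1$, and $q=2$ otherwise. Define
$$N=\begin{cases}K^{1-a/4},&a<4,\\ \log(eK),&a=4,\\ 1,&a>4.\end{cases}\tag{3}$$

For a candidate consensus $m\in\mathbb R^d$, write $A_k(m)=\|Y_k-m\|^2$ and $R_k(m)=A_k(m)+B_k$. At each scale $t>0$, put
$$T(m,t)=\sum_k\frac{t^{p-1}\{A_k(m)-R_k(m)/n\}}{(R_k(m)+t)^p},\qquad G(m,t)=\sum_k\frac{\sqrt t\,(Y_k-m)}{R_k(m)+t},$$
$$W_b(m,t)=\sum_k\big(1+R_k(m)/t\big)^{-b}.$$
The statistic $T$ accumulates small excesses of dispersion over noise, and $G$ detects a misplaced center. A third statistic examines the clients that appear most precise:
$$I(m)=\Big\{k:\sum_l e^{-R_l(m)/R_k(m)}\le\kappa_1N\Big\},\qquad H(m)=\Big(\sum_{k\in I(m)}\big(A_k(m)/B_k\big)^q\Big)^{1/q}.$$

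Call $m$ *refuted* if at least one of the following holds:
$$T(m,t)>\kappa N\big(1+W_{2p-2}(m,t)/N^2\big)^{3/4}\quad\text{for some }t>0,\tag{4}$$
$$\|G(m,t)\|>\kappa\big(1+W_1(m,t)\big)^{3/4}\quad\text{for some }t>0,\tag{5}$$
$$H(m)>\kappa_2N^{2/(fr)}.\tag{6}$$
The server declares heterogeneity if every $m$ is refuted. The constants $\kappa,\kappa_1,\kappa_2$ depend only on $f$ and $r$.

## 4 THEORETICAL ANALYSIS

All statements concern the model of Section 3 with $K\ge2$ and $d\ge r$. Appendix A contains the proofs.

**Proposition 1 (Known-noise radius).** *A server that knows $S_1,\dots,S_K$ has a test whose resolution is an absolute constant. Conversely, for every profile $(\nu_k)$ there are admissible covariances with these traces, and a $\Gamma$ with trace $\rho/\sqrt r$, for which no test has level $1/10$ and power $9/10$ for all $\mu$, even if it knows the covariances.*

**Theorem 2 (Price of an estimated noise floor).** *For all integers $f,r\ge1$ there are $c,C>0$, depending only on $f$ and $r$, such that*
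$$cN^{2/(fr)}\le\Pi_{f,r}(K,d)\le CN^{2/(fr)}.$$
*The test of Section 3.3 attains the upper bound.*

Table 1: Order of the price for fixed $f$ and $r$.

| Effective rank at least | $f=1$ (split-half) | $f=2$ | $f=3$ | $f\ge4$ |
|---|---|---|---|---|
| $r=1$ | $K$ | $K^{1/4}$ | $(\log K)^{2/3}$ | $1$ |
| $r=2$ | $\log K$ | $1$ | $1$ | $1$ |
| $r\ge3$ | $1$ | $1$ | $1$ | $1$ |

FedNASC's final score is a function of two pooled statistics. With normalized weights $w_k\propto\sqrt{n_k}$ and $Z=1-\sum_kw_k^2$, their Euclidean forms are
$$\widetilde d=\frac1{2Z}\sum_{i\ne j}w_iw_j\|Y_i-Y_j\|^2,\qquad \widetilde\nu=\frac1Z\sum_kw_k(1-w_k)\frac{B_k}f.$$

**Proposition 3 (Support-only pooling).** *For $K\ge3$, any $f,r$, and any fixed positive weights, no test based only on $(\widetilde d,\widetilde\nu)$ has finite resolution.*

This does not conflict with FedNASC's calibration theorem, which concerns the mean of $\widetilde d-\widetilde\nu$.

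## 5 EXAMPLES

**One split.** The lower bound for $f=r=1$ uses scalar features. There are $K-2$ clients with noise of order $\sqrt K$ and two, at unknown positions, with noise of order $1/K$. The oracle radius is of order $1/K$. With one contrast per client, no test that controls false alarms for all noise profiles can reliably detect $D=1$, however large the supports are. If each client has five samples and uploads the sum of four squared contrasts, Theorem 2 detects $D=C/K$.

**Normalized prototypes.** The same obstruction applies to FedNASC's spherical statistics. Map each scalar feature $X$ to $(\cos\theta X,\sin\theta X)$. Given the split, the class statistics are determined by the angle of the full prototype and the signed angle between the half prototypes. Divide these angles by $\theta$ and append the remaining $n_k-2$ linear contrasts.

As $\theta\to0$, this map converges locally uniformly, with its first derivatives, to an invertible linear map. By change of variables, the image of each Gaussian sample law converges in total variation. The two mixtures in Appendix A.5 have finitely many components and are within total variation $0.4$. For small enough $\theta$, the laws of the spherical statistics are therefore within total variation $1/2$.

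## 6 CONCLUSION

In the Gaussian fixed-encoder model, estimating the noise floor costs only a constant factor exactly when $(f+1)r>4$, and Theorem 2 gives the order of the cost in every other case. The lower bounds use low-rank noise with widely varying levels, and we make no claim about how often learned features have this form. We also do not determine the sharp dependence on a growing effective rank or give an efficient way to search over centers.

## A PROOFS

### A.1 PRELIMINARIES AND NOTATION

Constants $c,C>0$ depend only on $f,r$ and may change between lines. Put $\delta=1/100$. The test is translation invariant, so we take $\mu=0$ and write $A_k=A_k(0)$ and $R_k=R_k(0)$. Its acceptance region is a projection of a Borel set and is therefore universally measurable. Define
$$x_k(t)=\frac t{t+\nu_k},\qquad \Psi_b(t)=\sum_kx_k(t)^b.$$
Values at $t=\infty$ are limits.

**Lemma 4 (Gaussian bounds).** *Let $S$ have trace $\nu$ and effective rank at least $r$. Let $Q$ be the sum of the squared norms of $j\le n$ independent centered Gaussian vectors whose covariances dominate $S$. Then, for $s,\epsilon>0$,*
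$$\mathbb Ee^{-sQ}\le(1+2s\nu/r)^{-jr/2},\qquad \mathbb P(Q\le\epsilon\nu)\le C\epsilon^{jr/2}.\tag{7}$$
*Moreover, for $t\in(0,\infty]$,*
$$\sum_k\mathbb Ee^{-R_k/t}\le C\Psi_p(t),\qquad \mathbb EW_{2p-2}(0,t)\le CN\max\{N,\Psi_p(t)\},\tag{8}$$
*and $\mathbb EW_1(0,t)\le C\Psi_1(t)$ if $a\ge3$.*

*Proof.* Each eigenvalue $\lambda$ of $S$ is at most $\nu/r$, so concavity gives $\log(1+2s\lambda)\ge(r\lambda/\nu)\log(1+2s\nu/r)$. Summing over eigenvalues and using monotonicity of the determinant proves the first part of (7). Markov's inequality with $s=1/(\epsilon\nu)$ proves the second. The first part of (8) follows because $p\le a/2$.

For $b>0$ we have $(1+R_k/t)^{-b}=c_b\int_0^\infty s^{b-1}e^{-s}e^{-sR_k/t}\,ds$. When $\nu_k\ge t$, apply (7) and split the integral at $s=t/\nu_k$. For $b\in\{1,2\}$ this gives
$$\mathbb E(1+R_k/t)^{-b}\le\begin{cases}Cx_k(t)^b,&b<a/2,\\ Cx_k(t)^b\log(e/x_k(t)),&b=a/2.\end{cases}$$
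Both bounds are trivial when $\nu_k<t$. They prove the claim about $W_1$, and (8) for $a>4$.

For $a=2$, we have $W_0=K=N^2$. For $a=3$, Hölder's inequality gives $\Psi_1\le K^{1/3}\Psi_{3/2}^{2/3}=N^{4/3}\Psi_p^{2/3}$. For $a=4$, separating the terms with $x_k<1/K$ gives $\sum_kx_k^2\log(e/x_k)\le N\Psi_2+1$. ∎

**Lemma 5 (Maximal inequality over scales).** *Fix $R_1,\dots,R_K>0$ and $\beta\ge0$. Let $Z_k$ be independent centered vectors of norm at most one in a Euclidean space. Let $g:(0,\infty)\to[0,1]$ have total variation at most four. For $\bar t\in(0,\infty]$,*
$$\mathbb E\sup_{t\le\bar t}\Big\|\sum_k(1+R_k/t)^{-\beta}g(R_k/t)Z_k\Big\|\le12\Big(\sum_k(1+R_k/\bar t)^{-2\beta}\Big)^{1/2}.$$

*Proof.* Order the indices by $R_k$ and put $\alpha_k=(1+R_k/\bar t)^{-\beta}$. For $t\le\bar t$, the sequence $(1+R_k/t)^{-\beta}/\alpha_k$ is monotone and lies in $[0,1]$. Its product with $g(R_k/t)$ has variation at most five. Summation by parts bounds the supremum by $6\max_j\|\sum_{k\le j}\alpha_kZ_k\|$. Doob's $L^2$ inequality completes the proof. ∎

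### A.2 FALSE-ALARM CONTROL

**Lemma 6 (Level).** *There is a $\kappa$ such that, for every $\kappa_1\ge2/\delta$ and every $\kappa_2$ sufficiently large in terms of $\kappa_1$, the test has level at most $4\delta$.*

*Proof.* Let $D=0$. It suffices to bound the probability that $m=0$ is refuted.

*Conditions (4) and (5).* Condition on $R_1,\dots,R_K$. The $n$ vectors of a client are exchangeable and symmetric, so $A_k/R_k-1/n$ and $Y_k/\sqrt{R_k}$ are conditionally centered. Lemma 5 applies to $T(0,t)$ with $\beta=p-1$ and $g(z)=z/(1+z)$.

For $i\ge0$, let $\bar t_i=\sup\{t:W_{2p-2}(0,t)\le2^iN^2\}$. If (4) holds at $t$, and $i$ is the least index with $t\le\bar t_i$, then $T(0,t)>\kappa N2^{3(i-1)/4}$. By Markov's inequality, (4) has probability at most
$$\sum_{i\ge0}\frac{12\cdot2^{i/2}N}{\kappa N2^{3(i-1)/4}}\le\frac C\kappa.$$
The same argument applies to (5), with $\beta=1/2$, $g(z)=\sqrt{z/(1+z)}$, and $1$ in place of $N$. Choose $\kappa$ to make both probabilities at most $\delta$.

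*Condition (6).* Put $M=\kappa_1N$, $F_k=A_k/B_k$ and $\gamma=\min\{fr,3\}/2$, so that $\gamma<q$. Condition on $A_k$ and apply (7) to $B_k$. Since $A_k/\nu_k$ is a convex combination of $\chi_1^2$ variables, its moment of order $fr/2$ is at most $C$. Hence
$$\mathbb P(F_k>v)\le Cv^{-\gamma}\qquad(v>0).\tag{9}$$

Choose the deterministic scale $u$ with $\sum_k\mathbb Ee^{-R_k/u}=2M$, taking $u=\infty$ if $K\le2M$. For finite $u$, Chebyshev's inequality gives $\sum_ke^{-R_k/u}>M$ with probability at least $1-2/M$. In either case, $I(0)\subseteq\{k:R_k\le u\}$ with probability at least $1-\delta$.

Tilting a client's law by $e^{-R_k/u}$ gives another null law, with covariance $S_k(\mathrm{Id}+2S_k/u)^{-1}$. Larger eigenvalues shrink by larger factors, so the effective rank does not decrease and (9) still holds. With $F_k'=F_k\mathbf 1[R_k\le u]$, it follows that
$$\sum_k\mathbb P(F'_k>v)\le e\sum_k\mathbb E\big[e^{-R_k/u}\mathbf 1[F_k>v]\big]\le CMv^{-\gamma}.$$
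Integrating this bound gives, for $y>0$,
$$\mathbb P\Big(\sum_k(F_k')^q>y^q\Big)\le\sum_k\mathbb E\min\{1,(F'_k/y)^q\}\le CMy^{-\gamma}.$$
Take $y=\kappa_2N^{2/(fr)}$. Either $fr\le3$ or $N=1$, so the right side is $C\kappa_1\kappa_2^{-\gamma}$. This is at most $\delta$ for large $\kappa_2$. ∎

### A.3 SIGNAL AND UNIFORM FLUCTUATIONS

We parametrize the scale as $t=\tau-\|m\|^2$. Then $R_k(m)+t=R_k+\tau-2\langle Y_k,m\rangle$ is affine in $m$.

**Lemma 7 (Signal).** *If $D+\|m\|^2\le\tau/16$ and $t=\tau-\|m\|^2$, then*
$$\mathbb ET(m,t)\ge c\,\frac{D+\|m\|^2}\tau\,\Psi_p(\tau),\qquad \|\mathbb EG(m,t)\|\ge c\,\frac{\|m\|}{\sqrt\tau}\,\Psi_1(\tau).$$

*Proof.* Fix a client and drop its index. For $s>0$, put $J_\theta=(\mathrm{Id}+2s(S+\theta\Gamma))^{-1}$. After tilting by $e^{-sR(m)}$, the vector $Y-m$ has mean $-J_1m$ and covariance $(S+\Gamma)J_1$. Each contrast has covariance $SJ_0$. Since $\frac d{d\theta}\operatorname{tr}[(S+\theta\Gamma)J_\theta]=\operatorname{tr}(J_\theta^2\Gamma)$,
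$$\mathbb E\big[\{A(m)-R(m)/n\}e^{-sR(m)}\big]=\frac fn\,\mathbb Ee^{-sR(m)}\Big\{\int_0^1\operatorname{tr}(J_\theta^2\Gamma)\,d\theta+\|J_1m\|^2\Big\},$$
$$\mathbb E\big[\langle Y-m,-m\rangle e^{-sR(m)}\big]=\mathbb Ee^{-sR(m)}\,\langle m,J_1m\rangle.$$
Both expressions are nonnegative for every $s$.

For $s\le1/(\nu+\tau)$, we have $J_\theta\succeq\mathrm{Id}/3$, and Jensen's inequality gives $e^{-st}\mathbb Ee^{-sR(m)}\ge e^{-s(\tau+D+n\nu)}\ge c$. Use
$$(R(m)+t)^{-b}=c_b\int_0^\infty s^{b-1}e^{-s(R(m)+t)}\,ds$$
with $b=p$ and $b=1$, and keep only this range of $s$. Since $t\ge15\tau/16$, summing over clients proves both bounds. ∎

**Lemma 8 (Dimension-free fluctuations).** *Let the suprema range over $\tau\le\bar\tau\le\infty$ and $\|m\|^2\le\tau/16$, with $t=\tau-\|m\|^2$. Then*
$$\mathbb E\sup|T-\mathbb ET|\le C\sqrt{\mathbb EW_{2p-2}(0,\bar\tau)},\qquad \mathbb E\sup\|G-\mathbb EG\|\le C\sqrt{\mathbb EW_1(0,\bar\tau)}.$$
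*On the same range, $W_b(m,t)\le2W_b(0,\bar\tau)$ for $0\le b\le2$.*

*Proof.* For one client, put
$$z=R/\tau,\qquad \omega=Y/\sqrt R,\qquad u=m/\sqrt\tau,\qquad \sigma=\frac{2\sqrt z}{1+z}.$$
Then $\|\omega\|\le1$, $\|u\|\le1/4$, $\sigma\le1$, and $R(m)+t=\tau(1+z)(1-\sigma\langle\omega,u\rangle)$. The last factor is at least $3/4$, which proves the claim about $W_b$.

The client's summand in $T$ equals
$$\Big(\frac{1-\|u\|^2}{1+z}\Big)^{p-1}\frac{\frac z{1+z}\big(\frac AR-\frac1n\big)+\frac fn\big(\frac{\|u\|^2}{1+z}-\sigma\langle\omega,u\rangle\big)}{(1-\sigma\langle\omega,u\rangle)^p}.$$
For a unit vector $v$, its summand in $\langle G,v\rangle$ equals
$$\Big(\frac{1-\|u\|^2}{1+z}\Big)^{1/2}\frac{\sqrt{z/(1+z)}\,\langle\omega,v\rangle-(1+z)^{-1/2}\langle u,v\rangle}{1-\sigma\langle\omega,u\rangle}.$$

By symmetrization, at the cost of a factor two we may replace the centered sums by sums multiplied by independent random signs. Expand the denominators in powers of $\sigma\langle\omega,u\rangle$. The $j$th coefficient is at most $j+1$, and $\langle\omega,u\rangle^j=\langle\omega^{\otimes j},u^{\otimes j}\rangle$. The $j$th order therefore consists of at most three terms of the form
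$$(j+1)4^{-j}(1+z)^{-\beta}g(z)\langle Z,V\rangle,\qquad \|Z\|,\|V\|\le1.$$
Here $\beta=p-1$ for $T$ and $\beta=1/2$ for $G$. The tensor $Z$ depends only on the client's data, and $V$ depends only on $(u,v)$. The function $g$ is a product of at most two monotone or unimodal functions with values in $[0,1]$, so its variation is at most four.

Condition on the data, remove $V$ by Cauchy–Schwarz, and apply Lemma 5 to the signed tensors. The series $\sum_j(j+1)4^{-j}$ converges, and Jensen's inequality finishes the proof. ∎

### A.4 UPPER BOUND IN THEOREM 2

Assume $D\ge\Lambda\rho$, where $\Lambda=\kappa_3N^{2/(fr)}$. We choose constants in the order $\kappa,L,\lambda,\lambda',\kappa_1,\kappa_2,\kappa_3$, each sufficiently large in terms of its predecessors. This order is compatible with Lemma 6.

**Step 1: centers refuted by $T$.** Put $\tau_m=16(D+\|m\|^2)$. For $\ell=2^i\lambda$ with $i\ge0$, let $\bar\tau_\ell=\sup\{\tau:\Psi_p(\tau)\le2\ell N\}$. By (8), $\mathbb EW_{2p-2}(0,\bar\tau_\ell)\le C\ell N^2$. Lemma 8 and Markov's inequality show that, outside an event of probability $C\ell^{-1/6}$,
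$$W_{2p-2}(0,\bar\tau_\ell)\le\ell^{7/6}N^2,\qquad \sup|T-\mathbb ET|\le\ell^{2/3}N,\tag{10}$$
with the supremum taken as in that lemma. For large $\lambda$, these bounds hold for all $i$ with probability at least $1-\delta$.

If $\ell N\le\Psi_p(\tau_m)<2\ell N$, Lemma 7 gives
$$T(m,\tau_m-\|m\|^2)\ge(c\ell-\ell^{2/3})N.$$
The threshold in (4) is at most $3\kappa\ell^{7/8}N$, so $m$ is refuted when $\lambda$ is large. It remains to treat the deterministic set
$$\mathcal M=\{m:\Psi_p(\tau_m)<\lambda N\}.$$
Assume it is nonempty, and let $t^*=\sup\{\tau:\Psi_p(\tau)\le\lambda N\}$. Then $D\le t^*$, so $\Psi_p(D)\le\lambda N$. Also $\|m\|^2\le t^*$ on $\mathcal M$.

**Step 2: precise clients are retained.** We claim that, with probability at least $1-\delta$,
$$R_k\le LD\quad\Longrightarrow\quad k\in I(m)\text{ for every }m\in\mathcal M.\tag{11}$$
If $t^*=\infty$, then $K\le\lambda N$, and $\kappa_1\ge\lambda$ suffices. Otherwise put $u=4Lt^*$. Such a client has $R_k(m)\le u$, while every client satisfies $R_l(m)\ge R_l/2-\|m\|^2$. Thus
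$$\sum_le^{-R_l(m)/R_k(m)}\le e\sum_le^{-R_l/(2u)}.$$
The right side depends on neither $k$ nor $m$. By (8), its mean is at most $C\Psi_p(8Lt^*)\le CL^2\lambda N$. Markov's inequality proves the claim for large $\kappa_1$.

**Step 3: pairs of precise clients.** Put $y_k=D/\nu_k$, a nonincreasing sequence, and define
$$P=\Big(\sum_{k\ge2:\,y_k\ge1}y_k^q\Big)^{1/q}.$$
Consider the pairs $(2j-1,2j)$ with $y_{2j}\ge1$. Call a pair good if both members have $R_k\le LD$ and $B_k\le L\nu_{2j}$, and if $\|Y_{2j-1}-Y_{2j}\|^2\ge D/L$. Markov's inequality and the rank-one case of (7) bound the failure probability by $C/\sqrt L\le\delta$.

By Markov's inequality again, good pairs carry at least half of the total weight $\sum_jy_{2j}^q$ with probability at least $1-2\delta$. This total is at least $P^q/2$, since $y_{2j+1}\le y_{2j}$. For every $m$, one member of each good pair has $A_k(m)\ge D/(4L)$, and hence $A_k(m)/B_k\ge y_{2j}/(4L^2)$. Together with (11), this gives
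$$H(m)\ge P/(16L^2)\qquad(m\in\mathcal M).\tag{12}$$

**Step 4: using the oracle radius.** By (1), at least one of the following holds:

1. $\sum_{k\ge2}y_k^2\ge\Lambda^2/4$.
2. $y_1\ge\Lambda/2$ and $\sum_{k\ge2}y_k\ge\Lambda/2$.

Note that $y_k<1$ implies $y_k\le2x_k(D)$, and $y_k\ge1$ implies $x_k(D)\ge1/2$. We first dispose of three situations.

- Suppose $f=r=1$. Then $q=1$ and $\Lambda=\kappa_3K$. Both cases give $\sum_{k\ge2}y_k\ge\Lambda/2$, so $P\ge\Lambda/2-K\ge\Lambda/4$.
- Suppose $a\ge3$ and case 1 holds. The terms with $y_k<1$ contribute at most $4\Psi_2(D)\le4\lambda N$ to the sum of squares. Since $\Lambda^2\ge\kappa_3^2N$, we get $P\ge\Lambda/4$.
- Suppose $a\ge3$, case 2 holds, and $\Psi_1(D)\le\lambda'$. At most $2\lambda'$ clients have $y_k\ge1$, and the other $y_k$ sum to at most $2\lambda'$. Cauchy–Schwarz gives $P\ge(\Lambda/2-2\lambda')/\sqrt{2\lambda'}$.

In each situation, (12) implies (6) throughout $\mathcal M$ when $\kappa_3$ is large.

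**Step 5: one exceptionally precise client.** What remains is $a\ge3$, $y_1\ge\Lambda/2$ and $\Psi_1(D)>\lambda'$. As in Step 3, with probability at least $1-\delta$,
$$D/L\le\|Y_1\|^2\le R_1\le LD,\qquad B_1\le L\nu_1.$$
If $m\in\mathcal M$ has $\|m-Y_1\|^2\ge D/(4L)$, then (11) gives $H(m)\ge\Lambda/(8L^2)$, so (6) holds.

Every other $m\in\mathcal M$ satisfies $D/(4L)\le\|m\|^2\le4LD$. Take $\tau=16(1+4L)D$ and $\ell=\Psi_1(\tau)>\lambda'$. By Lemmas 4 and 8, outside an event of probability $C\ell^{-1/6}\le\delta$,
$$W_1(0,\tau)\le\ell^{7/6},\qquad \sup\|G-\mathbb EG\|\le\ell^{2/3}.$$
Lemma 7 gives $\|G(m,\tau-\|m\|^2)\|\ge c\ell/L-\ell^{2/3}$. For large $\lambda'$, this exceeds $3\kappa\ell^{7/8}$, so (5) holds.

All centers are therefore refuted with probability at least $1-6\delta>9/10$. With Lemma 6, this proves the upper bound. ∎

### A.5 LOWER BOUND IN THEOREM 2

The converse part of Proposition 1, proved independently in Section A.6, gives $\Pi_{f,r}\ge r^{-1/2}$. We may therefore assume that $a\le4$, which forces $r\le2$, and that $K$ is large.

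Take $\mu=0$ and let all covariances be multiples of one rank-$r$ orthogonal projection. A client's observation is then a point $\mathbf x\in\mathbb R^a$. Let $\phi_v$ be the density of $\mathcal N(0,v\,\mathrm{Id}_a)$. Let $\phi_v^+$ be the density obtained by raising the variances of the $r$ prototype coordinates to $v+1$. These describe a client with noise level $rv$ under $D=0$ and $D=r$, respectively. For a prior $\pi$ on $v$, write
$$p_0=\int\phi_v\,d\pi,\qquad p_1=\int\phi_v^+\,d\pi.$$

**Lemma 9 (An uninformative background).** *For large $K$, there is a finitely supported probability measure $\pi$ on $[8,\infty)$ with*
$$\chi^2(p_1\|p_0)\le\frac1{16K},\qquad \int v^{-a/2}\,d\pi\ge\frac{cN}K.$$

*Proof.* Under $\phi_v$, the likelihood ratio is $L_v=\phi_v^+/\phi_v=(1+1/v)^{-r/2}e^{Q/(2(v+1))}$, where $Q\sim\chi_r^2$. For $v\ge8$, we have $|L_v-1|\le v^{-1}(1+Q)e^{Q/18}$. Hence
$$\mathbb E_{\phi_v}(L_v-1)^4\le Cv^{-4}.\tag{13}$$
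If $a<4$, a point mass at a large constant multiple of $\sqrt K$ has both required properties.

For $a=4$, we spread the background over many scales. Put $J=\lfloor\log_4K\rfloor$. For $3\le j\le J$ and a small constant $\eta$, define
$$v_j=2^j,\qquad b_j=\frac{J+1-j}J,\qquad \pi_j=\frac{\eta b_jv_j^2}K,\qquad s_j=\sum_{i=j}^Jb_i\ge\frac{Jb_j^2}2.$$
Place mass $\pi_j$ at $v_j$. These masses total at most $4\eta/3$, and we place the remainder at $v=K$. Then $\int v^{-2}d\pi\ge\eta s_3/K\ge c\eta N/K$.

The functional $\int(p_1-p_0)^2/p_0$ is subadditive over mixture components, and the atom at $K$ contributes at most $C/K^2$. For the rest, let $\bar p=\sum_j\pi_j\phi_{v_j}$. Since $\phi_{v_i}\ge(v_j/v_i)^2\phi_{v_j}$ for $i\ge j$,
$$\bar p\ge\frac{\eta s_jv_j^2}K\,\phi_{v_j}\qquad\text{for every }j.\tag{14}$$

Set $\beta_j(\mathbf x)=\min\{\|\mathbf x\|/\sqrt{v_j},\sqrt{v_j}/\|\mathbf x\|\}$. Then $\sum_j\beta_j\le7$. Also $\mathbb E_{\phi_{v_j}}\beta_j^{-2}\le9/2$, because a $\chi_4^2$ variable has mean $4$ and its reciprocal has mean $1/2$. By (13) and Cauchy–Schwarz,
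$$\mathbb E_{\phi_{v_j}}\big[(L_{v_j}-1)^2/\beta_j\big]\le Cv_j^{-2}.$$
Applying Cauchy–Schwarz pointwise, followed by (14), gives
$$\int\frac{\big(\sum_j\pi_j(\phi_{v_j}^+-\phi_{v_j})\big)^2}{\bar p}\le7\sum_j\int\frac{\pi_j^2(\phi_{v_j}^+-\phi_{v_j})^2}{\beta_j\bar p}\le\frac{C\eta}K\sum_j\frac{b_j^2}{s_j}\le\frac{2C\eta}K.$$
Taking $\eta$ small completes the proof. ∎

We now hide two precise clients in this background. Lemma 9 and $v\ge8$ imply
$$p_1(\mathbf x)\ge\frac{cN}K\,e^{-\|\mathbf x\|^2/16}.$$
For $\epsilon\le1$, integrating coordinate by coordinate gives
$$\chi^2(\phi_\epsilon^+\|p_1)\le\frac{CK}N\int(\phi_\epsilon^+)^2e^{\|\mathbf x\|^2/16}\,d\mathbf x\le\frac{CK}N\,\epsilon^{-fr/2}.\tag{15}$$
Indeed, each of the $fr$ contrast coordinates contributes at most $C\epsilon^{-1/2}$. Each prototype coordinate has variance in $[1,2]$ and contributes a constant.

Under the null mixture, draw all values of $v$ independently from $\pi$ and set $D=0$. The data then have law $p_0^{\otimes K}$. Under the alternative mixture, set $D=r$ and divide the clients into two blocks, each of size at least $K/3$. In each block, give one uniformly chosen client $v=\epsilon$, and draw the other values independently from $\pi$.

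For a block of size $K'$, the likelihood ratio against $p_1^{\otimes K'}$ is the average of $K'$ independent copies of $\phi_\epsilon^+/p_1$. By (15), its variance is at most $C\epsilon^{-fr/2}/N$. Choose $\epsilon=C_1N^{-2/(fr)}$, with $C_1$ large enough to make this at most $1/16$. For large $K$, we have $\epsilon\le1$.

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the triangle inequality through $p_1^{\otimes K}$ bounds the distance between the two mixtures by
$$\tfrac18+\tfrac18+\tfrac12\sqrt{e^{1/16}-1}<0.4.$$
Every component of the alternative has $\rho\le\nu_2=r\epsilon$, so $D\ge\rho/\epsilon$. A test with resolution at most $1/\epsilon$ would force the distance to be at least $0.8$. Hence $\Pi_{f,r}\ge1/\epsilon=cN^{2/(fr)}$. ∎

### A.6 THE ORACLE AND THE POOLED SCORE

*Proof of Proposition 1.* A server that knows $S_k$ can simulate four contrasts per client. The upper bound of Theorem 2 with $f=4$ and $r=1$ proves the first claim.

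For the converse, let $E$ be a rank-$r$ orthogonal projection, and take $S_k=\nu_kE/r$ and $\Gamma=DE/r$. Under both hypotheses, draw $\mu\sim\mathcal N(0,ME/r)$. The contrasts are independent of the prototypes and have the same law under both. With $V=\operatorname{diag}(\nu_k)+M\mathbf 1\mathbf 1^\top$, the Gaussian formula and $x-\log(1+x)\le x^2/2$ for $x\ge0$ give
$$\mathrm{KL}(\text{alternative}\,\|\,\text{null})\le\tfrac r4D^2\|V^{-1}\|_F^2.$$

As $M\to\infty$, $V^{-1}$ converges to a matrix $\mathcal L$ with zero row sums and nonpositive off-diagonal entries. Its diagonal satisfies $\mathcal L_{11}=(\nu_1+1/h)^{-1}$ and $\mathcal L_{kk}\le1/\nu_k$. Thus
$$\|\mathcal L\|_F^2\le2\sum_k\mathcal L_{kk}^2\le2/\rho^2.$$
At $D=\rho/\sqrt r$, Pinsker's inequality bounds the total variation by $1/2+o(1)$, which is less than $0.8$. ∎

*Proof of Proposition 3.* Use the same covariance shapes with $\mu=0$ and $\nu_1=\dots=\nu_{K-1}=1$, and let $\nu_K\to\infty$. Then $\rho\le1$. With $w=w_K(1-w_K)/Z>0$, completing the square gives
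$$\widetilde d=w\|Y_K-U\|^2+U',\qquad \widetilde\nu=wB_K/f+U'',$$
where $U,U',U''$ depend only on the other clients.

Condition on those clients. Translation is continuous in $L^1$, so $(\widetilde d,\widetilde\nu)/\nu_K$ converges in total variation to $w(\chi_r^2/r,\chi_{fr}^2/(fr))$, with independent coordinates. Dominated convergence removes the conditioning. The limit is the same for every fixed $D$. The rejection probabilities at $D=0$ and $D=\Lambda$ therefore differ by $o(1)$, which rules out resolution $\Lambda$. ∎
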